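\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathcal T}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\wcl}[1]{\overline{#1}^{\,\mathrm{w*}}}
\newcommand{\cat}{{}^{\frown}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{No Krein--\v{S}mulian theorem for the Borwein--Burachik--Yao condition in nonreflexive spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borwein, Burachik and Yao showed that a proper finite sum of lower semicontinuous convex functions has zero duality gap under all linear perturbations exactly when, for some $K$, the weak$^*$ closure of each sum of $\varepsilon$-subdifferentials lies in the corresponding sum of $K\varepsilon$-subdifferentials. In a Banach space, the older closedness conditions need only be checked on bounded nets. We prove that their condition shares this property if and only if the space is reflexive and, for even functions, if and only if it is quasi-reflexive. Counterexamples exist for every $K>1$ and for any prescribed countable number of iterations of bounded weak$^*$ limits. The constant may even decrease to $1$ at any prescribed rate as $\varepsilon\downarrow0$. Behind these results is a geometric fact: for every $K>1$, the dual of every nonreflexive Banach space contains a proper, weak$^*$ dense, convex norm neighbourhood $U$ of the origin whose weak$^*$ derived set equals $KU$.
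\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 49N15, 46B10; Secondary 49J52, 90C25.

\noindent{\bfseries Keywords:} Bertsekas constraint qualification, $\varepsilon$-subdifferential, Krein--\v{S}mulian theorem, quasi-reflexive space, weak$^*$ derived set, zero duality gap.

\section{Introduction}

The dual of a convex program can stand in for the program itself only when the two have the same value. The weakest known conditions for this involve the weak$^*$ closure of a set built from the data. To verify such a condition one has to take limits, and it matters a great deal whether the approximating nets may be assumed bounded.

Let $X$ be a real Banach space. By a \emph{feasible family} we mean proper lower semicontinuous convex functions $f_1,\ldots,f_m$ on $X$ whose domains have a common point. Put
\[
F:=\sum_{i=1}^m f_i,\qquad G:=f_1^*\Box\cdots\Box f_m^*,\qquad
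A_\varepsilon(x):=\sum_{i=1}^m\partial_\varepsilon f_i(x).
\]
For $x^*\in X^*$, the primal and dual problems and their values are
\begin{align*}
(P)\qquad&\inf_{x\in X}\big\{F(x)-\scal{x}{x^*}\big\}=-F^*(x^*),\\
(D)\qquad&\sup_{x_1^*+\cdots+x_m^*=x^*}\ -\sum_{i=1}^m f_i^*(x_i^*)=-G(x^*).
\end{align*}
So the duality gap vanishes for every $x^*$ precisely when
\begin{equation}\label{Z}
F^*=G\quad\text{on }X^*.
\end{equation}

Two sufficient conditions for \eqref{Z} are well known. The \emph{closed epigraph condition} of Burachik and Jeyakumar \cite{BJ} requires the sum of the epigraphs of the $f_i^*$ to be weak$^*$ closed. The \emph{Bertsekas constraint qualification} \cite{Ber,BC} requires every $A_\varepsilon(x)$ to be weak$^*$ closed. Borwein, Burachik and Yao \cite[Theorem~3.2]{BBY} unified them by proving that \eqref{Z} is equivalent to the existence of $K>0$ such that
\begin{equation}\label{BBY}
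\wcl{A_\varepsilon(x)}\subseteq A_{K\varepsilon}(x)\qquad(x\in\dom F,\ \varepsilon>0).
\end{equation}

By the Krein--\v{S}mulian theorem, both older conditions can be checked on bounded nets, and on sequences when $X$ is separable. It is natural to try to improve \eqref{BBY} in the same way. Write $A^{(1)}$ for the \emph{weak$^*$ derived set} of $A\subseteq X^*$, that is, the set of weak$^*$ limits of bounded nets in $A$, and $A^{(\alpha)}$ for its transfinite iterates. Does
\begin{equation}\label{Q}
A_\varepsilon(x)^{(\alpha)}\subseteq A_{K\varepsilon}(x)\qquad(x\in\dom F,\ \varepsilon>0)
\end{equation}
imply \eqref{Z}? It does when $K=1$ and $\alpha\ge1$. One might expect the same at least when $K$ is close to $1$, or when $\alpha$ is large.

Our main results (Theorems~\ref{main} and~\ref{even}) show that neither helps. For each $K>1$ and each countable ordinal $\alpha\geq1$, the answer is as follows.
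\begin{center}
\begin{tabular}{l|cc}
 Does \eqref{Q} imply \eqref{Z}? & for all families & for even functions\\ \hline
$X$ reflexive & yes & yes\\
$X$ quasi-reflexive, not reflexive & no & yes\\
$X$ not quasi-reflexive & no & no
\end{tabular}
\end{center}
Each ``no'' holds in every space of the given kind, and is witnessed by the indicator functions of a bounded convex set and a subspace. In Theorem~\ref{tol} we replace $K$ by a nondecreasing function $\kappa(\varepsilon)\ge1$. In a nonreflexive space, the resulting condition is sufficient only when $\kappa=1$ near $0$, in which case it contains Bertsekas' condition for small $\varepsilon$. Even $\kappa(\varepsilon)=1+e^{-1/\varepsilon}$ allows a duality gap.

Derived sets of subspaces go back to Mazurkiewicz and Banach; see the survey \cite{Osurvey}. The study of convex sets was begun by Garc\'ia, Kalenda and Maestre \cite{GKM}. Ostrovskii \cite{O11} found, in the dual of every nonreflexive space, a convex set whose derived set is not weak$^*$ closed. He also showed that no absolutely convex example exists when the space is quasi-reflexive. Silber \cite{Sil} constructed convex sets that need any given finite number of steps, or $\omega+1$ steps, to reach their closure, and Ostrovskii \cite{O21} did so for all countable successor ordinals.

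These results are the closest to ours. They concern the number of steps, whereas \eqref{Q} restricts the size of a step, in all directions at once. A subspace or cone cannot serve here, because for such a convex set $A^{(1)}\subseteq KA$ already forces closedness. We construct a nonzero continuous sublinear function on $X^*$ which $\alpha$ derivations simply multiply by a prescribed constant in $(0,1)$. It also yields proper convex neighbourhoods $U$ of the origin with $U^{(\alpha)}=KU$ (Corollary~\ref{eigen}).

Section~\ref{pre} fixes notation and records the results we quote. Section~\ref{sec:main} contains the positive results, the construction and the two main theorems. Section~\ref{further} treats the equation $U^{(\alpha)}=KU$ and variable constants. Section~\ref{concl} lists some questions.

\section{Preliminaries}\label{pre}

Throughout, $X$ is a real Banach space and $\NN=\{1,2,\ldots\}$. The space $X$ is \emph{quasi-reflexive} if $\dim X^{**}/X<\infty$. We use the standard notions of convex analysis \cite{Zal}: $\iota_C$ is the indicator function of $C$, $f^*$ is the conjugate of $f$, $\Box$ is infimal convolution, and
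\[
\partial_\varepsilon f(x)=\{x^*\in X^*\mid f(x)+f^*(x^*)-\scal{x}{x^*}\le\varepsilon\}.
\]
Sublevel sets in $X^*$ are written $\{h<r\}$ and $\{h\le r\}$.

For a feasible family, $G\geq F^*$ and the conjugate of $G$ on $X$ is $F$. By the Fenchel--Moreau theorem, $F^*$ is therefore the weak$^*$ lower semicontinuous hull of $G$. The terms $f_i(x)+f_i^*(x_i^*)-\scal{x}{x_i^*}$ are nonnegative, so for $x\in\dom F$ we have
\begin{equation}\label{sand}
\{G+F(x)-\scal{x}{\cdot}<\varepsilon\}\subseteq A_\varepsilon(x)\subseteq\{G+F(x)-\scal{x}{\cdot}\le m\varepsilon\}.
\end{equation}

For $A\subseteq X^*$ let $A^{(0)}:=A$ and $A^{(\beta+1)}:=(A^{(\beta)})^{(1)}$, and let $A^{(\lambda)}:=\bigcup_{\beta<\lambda}A^{(\beta)}$ for limit ordinals $\lambda$. These sets increase with the ordinal and lie in $\wcl A$. Each operation $A\mapsto A^{(\beta)}$ preserves inclusion, convexity and symmetry, and commutes with dilations.

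\begin{fact}[Krein--\v{S}mulian]\label{KS}\emph{(See \cite[Theorem~V.5.7]{DS}.)}
A convex set $A\subseteq X^*$ with $A^{(1)}=A$ is weak$^*$ closed.
\end{fact}

\begin{fact}\label{one}
Let $A\subseteq X^*$ be convex. Then $A^{(1)}=\wcl A$ if $X$ is reflexive \emph{(by Mazur's theorem)}, and also if $X$ is quasi-reflexive and $A=-A$ \emph{(see \cite[Theorem~3]{O11})}.
\end{fact}

\begin{fact}[Singer, Pe\l czy\'nski]\label{SP}\emph{(See \cite{Sin,Pel}.)}
Every nonreflexive Banach space contains a basic sequence $(u_n)$ with $\inf_n\|u_n\|>0$ and $\sup_k\|\sum_{n\le k}u_n\|<\infty$.
\end{fact}

\begin{fact}[Davis and Johnson]\label{DJ}\emph{(See \cite[p.~362]{DJ} or \cite[Theorem~2.11]{Osurvey}.)}
Every Banach space that is not quasi-reflexive contains a basic sequence $(u_n)$ with $\inf_n\|u_n\|>0$ such that, for some pairwise disjoint infinite sets $I_1,I_2,\ldots\subseteq\NN$,
\[
\sup_{i,k}\Big\|\sum_{n\in I_i,\ n\le k}u_n\Big\|<\infty .
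\]
\end{fact}

Let $\TT$ be the tree of finite subsets of $\NN$, ordered by $S\preceq T$ if $S$ is an initial segment of $T$. Set $\max\varnothing:=0$ and $t_S:=2^{-\max S}$. For $k>\max S$ put $S\cat k:=S\cup\{k\}$, and for $S\neq\varnothing$ put $S^-:=S\setminus\{\max S\}$. A \emph{weight} is a function $w:\TT\to[0,1]$ such that $w(T)\le w(S)$ whenever $S\preceq T$, and
\[
\lim_{n\to\infty} w(L\cap[1,n])=0\quad\text{for every infinite }L\subseteq\NN .
\]
An upper limit over a countably infinite index set is taken along any enumeration of that set. In this sense $t_S\to0$.

\section{Our main results}\label{sec:main}

We start with the cases in which bounded nets suffice. The proof adapts that of \cite[Theorem~3.2]{BBY}.

\begin{proposition}\label{pos}
A feasible family satisfies \eqref{Z} in each of the following cases.
\begin{enumerate}
\item Condition \eqref{Q} holds for $\alpha=1$ and some $K>0$, and either $X$ is reflexive, or $X$ is quasi-reflexive and every $f_i$ is even.
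\item There is $\varepsilon_0>0$ such that $A_\varepsilon(x)^{(1)}\subseteq A_\delta(x)$ whenever $x\in\dom F$ and $0<\varepsilon<\delta\le\varepsilon_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x^*\in\dom F^*$. If $x^*\in A_\delta(x)$ for some $x\in\dom F$, then \eqref{sand} gives $G(x^*)\le F^*(x^*)+m\delta$. So it is enough to obtain such an inclusion for arbitrarily small $\delta$.

Given $\varepsilon>0$, choose $x\in\dom F$ and $r>F^*(x^*)$ with $r+F(x)-\scal{x}{x^*}<\varepsilon$. Then $x^*$ lies in the weak$^*$ closure of the convex set $\{G<r\}$. By \eqref{sand}, every net in $\{G<r\}$ converging weak$^*$ to $x^*$ is eventually in $A_\varepsilon(x)$.

(i): If the $f_i$ are even, then so is $G$. By Fact~\ref{one} the net can be chosen bounded. Hence $x^*\in A_\varepsilon(x)^{(1)}\subseteq A_{K\varepsilon}(x)$.

(ii): Let $\varepsilon<\varepsilon_0$. The convex set $B:=\bigcap_{\delta>\varepsilon}A_\delta(x)$ satisfies $B^{(1)}\subseteq A_{\delta'}(x)^{(1)}\subseteq A_\delta(x)$ for $\varepsilon<\delta'<\delta\le\varepsilon_0$. Thus $B^{(1)}=B$, and $B$ is weak$^*$ closed by Fact~\ref{KS}. Hence $x^*\in B\subseteq A_{2\varepsilon}(x)$.
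\end{proof}

We turn to the construction. Well-founded trees and the basic sequences of Facts~\ref{SP} and~\ref{DJ} are the established tools for producing long chains of derived sets \cite{O87,HS,Sil,O21}. Here we put weights on the whole tree $\TT$, in such a way that taking a derived set becomes an explicit operation on the weight.

We treat two cases together. In both, $(u_n)$ is a basic sequence with $\inf_n\|u_n\|>0$, the sets $I_S\subseteq\NN$ ($S\in\TT$) are infinite, and $J\subseteq\NN$ is disjoint from all of them. The symbol $[r]$, for $r\in\RR$, depends on the case.

\medskip
\emph{Case A}: $X$ is not reflexive. Take $(u_n)$ from Fact~\ref{SP}. Let $J:=\{1\}$, $I_S:=\NN\setminus\{1\}$ for all $S$, and $[r]:=\max\{r,0\}$.

\emph{Case B}: $X$ is not quasi-reflexive. Take $(u_n)$ from Fact~\ref{DJ}, and relabel the pairwise disjoint infinite sets given there as $J$ and $I_S$ ($S\in\TT$). Let $[r]:=|r|$.
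\medskip

After multiplying $(u_n)$ by a constant, we may assume that
\[
e_{S,k}:=\sum_{n\in I_S,\ n\le k}u_n\quad\text{satisfies}\quad\|e_{S,k}\|\le1\qquad(S\in\TT,\ k\in\NN).
\]
Let $u_n^*\in X^*$ be norm-preserving extensions of the coefficient functionals, so that $\sup_n\|u_n^*\|<\infty$. Put $H:=\bigcap_{j\in J}\ker u_j^*$. In Case~A this is a hyperplane. Define
\[
a_\varnothing:=0,\qquad a_{S\cat k}:=(1-t_S)a_S+t_Se_{S,k}.
\]
Then $\|a_S\|\le1$ and $a_S\in H\cap\operatorname{span}\{u_n\mid n\le\max S\}$. If $S\prec T$, iterating the definition gives
\begin{equation}\label{conv}
a_T=(1-\mu)a_S+\mu b,\qquad 0\le\mu\le\sum_{S\preceq R\prec T}t_R\le2t_S,
\end{equation}
where $b$ is a convex combination of vectors $e_{R,k}$ with $R\succeq S$. In particular $\|a_T-a_S\|\le4t_S$.

For $x^*\in X^*$ and a weight $w$, set
\[
\nu_S(x^*):=[\scal{a_S}{x^*}],\qquad \ell_S(x^*):=\limsup_{k\to\infty}\nu_{S\cat k}(x^*),\qquad
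p_w(x^*):=\sup_{S\in\TT}w(S)\ell_S(x^*).
\]
The function $p_w$ is sublinear, is even in Case~B, and depends only on the numbers $\scal{u_n}{x^*}$. Moreover,
\begin{equation}\label{near}
0\le p_w(x^*)\le w(\varnothing)\|x^*\|,\qquad|\ell_S(x^*)-\nu_S(x^*)|\le2t_S\|x^*\|.
\end{equation}
Fix $n_0\in I_\varnothing$ and put $s^*:=u_{n_0}^*$. Then $\nu_S(s^*)\le1$ for all $S$, and $\ell_\varnothing(s^*)=1$. Hence
\begin{equation}\label{nonzero}
p_w(s^*)=w(\varnothing).
\end{equation}
We call a weight $w'$ the \emph{derivative} of a weight $w$ if $w'(S)=\lim_k w(S\cat k)$ for every $S\in\TT$.

\begin{lemma}\label{limsup}
Let $w$ be a weight and $x^*\in X^*$.
\begin{enumerate}
\item $p_w(x^*)=\limsup_{S\ne\varnothing}w(S^-)\nu_S(x^*)$.
\item If $w'$ is the derivative of $w$, then $p_{w'}(x^*)=\limsup_Sw(S)\nu_S(x^*)$.
\item If weights $w_j$ decrease pointwise to $w$, then $p_{w_j}(x^*)\downarrow p_w(x^*)$.
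\end{enumerate}
\end{lemma}

\begin{proof}
Any sequence $(S_j)$ of distinct nonempty nodes has a subsequence converging in $\{0,1\}^{\NN}$ to a set $L$. Along a suitable subsequence, one of the following holds.

(a) $L$ is infinite. For each $n$ we eventually have $L\cap[1,n]\preceq S_j^-$. So every weight tends to $0$ along $(S_j^-)$ and along $(S_j)$.

(b) $L$ is finite. Then $L\cat k_j\preceq S_j$ with $k_j\to\infty$. By \eqref{conv}, $\|a_{S_j}-a_{L\cat k_j}\|\to0$, and so $\limsup_j\nu_{S_j}(x^*)\le\ell_L(x^*)$.

In (i) and (ii), the inequality $\le$ follows by letting $S$ run through the nodes $L\cat k$ for a fixed $L\in\TT$. For the reverse inequality, choose distinct $S_j$ along which the upper limit is attained. Under (a) that limit is $0$. Under (b) use $w(S_j^-)\le w(L)$ for (i), and $w(S_j)\le w(L\cat k_j)\to w'(L)$ for (ii).

For (iii), suppose that $p_{w_j}(x^*)>r>0$ for all $j$. By (i) there are distinct $S_j$ with $w_j(S_j^-)\nu_{S_j}(x^*)>r$. Alternative (a) is impossible because $w_j\le w_1$. Under (b) we have $w_j(S_j^-)\le w_j(L)\to w(L)$, whence $r\le w(L)\ell_L(x^*)\le p_w(x^*)$.
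\end{proof}

The next proposition is the heart of the construction.

\begin{proposition}[One derivation]\label{step}
If $w'$ is the derivative of $w$, then
\[
\{p_w\le1\}^{(1)}\subseteq\{p_{w'}\le1\}\qquad\text{and}\qquad\{p_{w'}<1\}\subseteq\{p_w<1\}^{(1)}.
\]
\end{proposition}

\begin{proof}
If $p_w(y^*)\le1$ and $\|y^*\|\le\Lambda$, then \eqref{near} gives
\[
w(S)\nu_S(y^*)\le1+2\Lambda t_S\qquad(S\in\TT).
\]
These inequalities pass to weak$^*$ limits. Since $t_S\to0$, Lemma~\ref{limsup}(ii) yields the first inclusion.

Now let $p_{w'}(x^*)<r<1$. By Lemma~\ref{limsup}(ii) there is $M\in\NN$ such that $r':=r+2^{-M}\|x^*\|<1$ and
\begin{equation}\label{tail}
w(S)\nu_S(x^*)\le r\quad\text{for all }S\notin E:=\{T\in\TT\mid\max T\le M\}.
\end{equation}
We shall find a bounded sequence $(z_N^*)_{N>M}$ in $X^*$ such that $z_N^*$ vanishes on $u_1,\ldots,u_N$ and $y_N^*:=x^*+z_N^*$ satisfies $p_w(y_N^*)\le r'$. This suffices, by the argument of \cite[Lemma~4]{O11}. Indeed, a weak$^*$ cluster point $z^*$ of $(z_N^*)$ vanishes on every $u_n$. The bounded sequence $(y_N^*-z^*)$ therefore lies in $\{p_w<1\}$, and it clusters at $x^*$.

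\emph{Case A}. Put $z_N^*:=-2^M\|x^*\|u_{N+1}^*$. Since $\scal{a_S}{u_{N+1}^*}\ge0$, we have $\nu_S(y_N^*)\le\nu_S(x^*)$ for all $S$. For $S\notin E$, \eqref{near} and \eqref{tail} then give $w(S)\ell_S(y_N^*)\le w(S)\ell_S(x^*)\le r'$. For $S\in E$ and $k>N$ we have $\scal{a_{S\cat k}}{u_{N+1}^*}=t_S\ge2^{-M}$, so $\ell_S(y_N^*)=0$. Thus $p_w(y_N^*)\le r'$.

\emph{Case B}. Let $Z$ be the closed span of $(u_n)$, with basis projections $P_N$. For $S\in E$, let $n(S)$ be the least element of $I_S$ greater than $N$, and let $c_S:=t_S^{-1}\scal{a_{S\cat N}}{x^*}$. Define $z_N^*=y_N^*-x^*$ on $Z$ by
\[
\scal{u}{y_N^*}=\scal{P_Nu}{x^*}-\sum_{S\in E}c_S\scal{u}{u_{n(S)}^*}\qquad(u\in Z),
\]
and extend $z_N^*$ to $X$ with the same norm. It vanishes on $u_1,\ldots,u_N$. The sequence $(z_N^*)$ is bounded, because $E$ is finite and $|c_S|\le2^M\|x^*\|$.

Let $S\in E$ and $k>\max S$. If $k<n(S)$, then $a_{S\cat k}\in\operatorname{span}\{u_1,\ldots,u_N\}$, so $y_N^*$ and $x^*$ agree at $a_{S\cat k}$. If $k\ge n(S)$, then $P_Na_{S\cat k}=a_{S\cat N}$, and the disjointness of the sets $I_R$ gives
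\[
\scal{a_{S\cat k}}{y_N^*}=\scal{a_{S\cat N}}{x^*}-c_St_S=0.
\]
Consequently,
\begin{equation}\label{inE}
\ell_S(y_N^*)=0\quad\text{and}\quad\nu_{S\cat k}(y_N^*)\le\nu_{S\cat k}(x^*)\qquad(S\in E,\ k>\max S).
\end{equation}

Next let $T\notin E$, and let $T_0$ be its shortest initial segment outside $E$. Then $T_0^-\in E$ and $2t_{T_0}\le2^{-M}$. Every $R\succeq T_0$ lies outside $E$, so
\[
|\scal{e_{R,k}}{y_N^*}|=|\scal{e_{R,\min\{k,N\}}}{x^*}|\le\|x^*\|\qquad(k\in\NN).
\]
Apply \eqref{conv} to $T_0\prec T\cat k$, and then use \eqref{inE} and \eqref{tail}. We obtain
\[
w(T)\ell_T(y_N^*)\le w(T_0)\nu_{T_0}(x^*)+2^{-M}\|x^*\|\le r'.
\]
Together with \eqref{inE}, this shows that $p_w(y_N^*)\le r'$.
\end{proof}

The weight $\theta^{|S|}$ has derivative $\theta\cdot\theta^{|S|}$, and this is all that is needed for $\alpha=1$. For larger $\alpha$ we replace $|S|$ by a slower counter $d(S)$.

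Fix a countable ordinal $\alpha\ge1$. For each ordinal $1\le\gamma\le\alpha$, choose a nondecreasing sequence of ordinals $\sigma_k(\gamma)<\gamma$ such that every $\beta<\gamma$ satisfies $\beta\le\sigma_k(\gamma)$ for large $k$. Define integers $d(S)\geq0$ and ordinals $\rho(S)<\alpha$ by $d(\varnothing)=0$, $\rho(\varnothing)=0$ and
\[
\big(d(S\cat k),\rho(S\cat k)\big):=
\begin{cases}
\big(d(S),\ \sigma_k(\rho(S))\big),&\text{if }\rho(S)>0;\\
\big(d(S)+1,\ \sigma_k(\alpha)\big),&\text{if }\rho(S)=0.
\end{cases}
\]
There is no infinite decreasing sequence of ordinals, so $d\to\infty$ along every infinite branch. Hence $\varphi\circ d$ is a weight for every nonincreasing null sequence $\varphi:\{0,1,\ldots\}\to[0,1]$. Write
\[
q_\varphi:=p_{\varphi\circ d},\qquad\varphi^+(i):=\varphi(i+1).
\]

\begin{proposition}[Iterated derivation]\label{iter}
For every such $\varphi$ and every $r>0$,
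\[
\{q_\varphi\le r\}^{(\alpha)}\subseteq\{q_{\varphi^+}\le r\}\qquad\text{and}\qquad
\{q_{\varphi^+}<r\}\subseteq\{q_\varphi<r\}^{(\alpha)}.
\]
Moreover, $\{q_\varphi<r\}$ is weak$^*$ dense in $X^*$.
\end{proposition}

\begin{proof}
By homogeneity we may take $r=1$. For $\beta\le\alpha$ put
\[
w_\beta(S):=\begin{cases}\varphi(d(S)),&\text{if }\rho(S)\ge\beta;\\ \varphi(d(S)+1),&\text{if }\rho(S)<\beta.\end{cases}
\]
These functions decrease with $\beta$ from $w_0=\varphi\circ d$ to $w_\alpha=\varphi^+\circ d$. In passing from $S$ to $S\cat k$, either $d$ increases by one, or $d$ is unchanged and $\rho$ decreases. So each $w_\beta$ is a weight.

For $\beta<\alpha$, the derivative of $w_\beta$ is $w_{\beta+1}$. To see this, let $k$ be large. If $\rho(S)=0$, then $\rho(S\cat k)\ge\beta$ and $w_\beta(S\cat k)=\varphi(d(S)+1)$. If $0<\rho(S)\le\beta$, then $\rho(S\cat k)<\beta$ and again $w_\beta(S\cat k)=\varphi(d(S)+1)$. If $\rho(S)>\beta$, then $\rho(S\cat k)\ge\beta$ and $w_\beta(S\cat k)=\varphi(d(S))$. In each case the value is $w_{\beta+1}(S)$.

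For a limit ordinal $\lambda\le\alpha$, the weights $w_{\sigma_j(\lambda)}$ decrease to $w_\lambda$. So $p_{w_\lambda}=\inf_{\beta<\lambda}p_{w_\beta}$ by Lemma~\ref{limsup}(iii). Using this at limit stages and Proposition~\ref{step} at successor stages, we obtain by induction
\[
\{p_{w_0}\le1\}^{(\beta)}\subseteq\{p_{w_\beta}\le1\},\qquad\{p_{w_\beta}<1\}\subseteq\{p_{w_0}<1\}^{(\beta)}\qquad(\beta\le\alpha).
\]
The case $\beta=\alpha$ gives the two inclusions.

Applying the second inclusion $i$ times shows that the weak$^*$ closure of $\{q_\varphi<1\}$ contains $\{q_{\varphi(\cdot+i)}<1\}$. By \eqref{near}, it contains every $x^*$ with $\varphi(i)\|x^*\|<1$. Since $\varphi(i)\to0$, it is all of $X^*$.
\end{proof}

It remains to turn sublevel sets into sums of $\varepsilon$-subdifferentials.

\begin{lemma}[Realization]\label{real}
Let $(b_n)$ be a bounded sequence in $H$, let $r_n\ge0$ with $\liminf_nr_n=0$, and put
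\[
\Phi(x^*):=\limsup_n\big([\scal{b_n}{x^*}]-r_n\big).
\]
Suppose that $\{\Phi<1\}$ is weak$^*$ dense. Then there is a proper lower semicontinuous convex function $f$ with bounded domain such that, for the pair $(f,\iota_H)$,
\[
F=\iota_{\{0\}},\qquad G=\Phi,\qquad\{\Phi<\varepsilon\}\subseteq A_\varepsilon(0)\subseteq\{\Phi\le\varepsilon\}\quad(\varepsilon>0).
\]
In Case~B the function $f$ is even. If every $r_n=0$, then $f$ is an indicator function.
\end{lemma}

\begin{proof}
Note that $\Phi\ge0$. In Case~A let $v_n:=u_1/n$. In Case~B write $J=\{j_1<j_2<\cdots\}$ and let $v_n:=u_{j_n}/(n\|u_{j_n}\|)$. Define
\[
h(x^*):=\sup_n\big([\scal{b_n+v_n}{x^*}]-r_n\big),\qquad f(x):=\sup_{x^*\in X^*}\big(\scal{x}{x^*}-h(x^*)\big).
\]
The function $h$ is convex and weak$^*$ lower semicontinuous, and $0\le h\le\Lambda\|\cdot\|$ for some $\Lambda$. Hence $f^*=h$, $f(0)=0$, and $\dom f$ is bounded. In Case~B, $h$ and $f$ are even. If every $r_n=0$, then $h$ is sublinear and $f$ is an indicator function.

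We claim that
\begin{equation}\label{proj}
\inf_{z^*\in H^\perp}h(x^*+z^*)=\Phi(x^*).
\end{equation}
The inequality $\ge$ holds because $b_n\in H$ and $\|v_n\|\to0$. Conversely, given $N$, we can add to $x^*$ an element $z^*\in H^\perp$ that makes the first $N$ brackets in the definition of $h$ vanish and increases none of the others. In Case~A take a large negative multiple of $u_1^*$. In Case~B take a suitable linear combination of $u_{j_1}^*,\ldots,u_{j_N}^*$. Then
\[
h(x^*+z^*)\le\max\Big\{0,\ \sup_{n>N}\big([\scal{b_n+v_n}{x^*}]-r_n\big)\Big\},
\]
and the right side tends to $\Phi(x^*)$. This proves \eqref{proj}.

Since $\iota_H^*=\iota_{H^\perp}$, \eqref{proj} says that $G=\Phi$. It also gives the inclusions for $A_\varepsilon(0)=\{h\le\varepsilon\}+H^\perp$. Finally, for $x\in H$, \eqref{proj} gives $f(x)=\sup_{x^*}(\scal{x}{x^*}-\Phi(x^*))$. If $x\ne0$, this is $+\infty$ by the density of $\{\Phi<1\}$. Thus $F=\iota_{\{0\}}$.
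\end{proof}

We can now prove the main theorems.

\begin{theorem}\label{main}
Let $X$ be a Banach space, let $K>1$, and let $\alpha\ge1$ be a countable ordinal. The following statements are equivalent.
\begin{enumerate}
\item $X$ is reflexive.
\item Every feasible family on $X$ that satisfies \eqref{Q} also satisfies \eqref{Z}.
\item Condition \eqref{Q} implies \eqref{Z} for every pair $(\iota_C,\iota_H)$, where $C$ is bounded, closed and convex, $H$ is a closed hyperplane, and $C\cap H=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Condition \eqref{Q} for $\alpha$ implies the same condition for $\alpha=1$, so Proposition~\ref{pos}(i) applies.

(ii)$\Rightarrow$(iii): This is a special case.

(iii)$\Rightarrow$(i): Suppose that $X$ is not reflexive, and work in Case~A. Choose $1/K<\theta<1$, and let $q:=q_\varphi$ with $\varphi(i):=\theta^i$. Then $q_{\varphi^+}=\theta q$. Let $(b_n)$ enumerate the family $\theta^{d(S^-)}a_S$, $S\ne\varnothing$, and let $r_n:=0$. By Lemma~\ref{limsup}(i), $\Phi=q$. By Proposition~\ref{iter}, $\{q<1\}$ is weak$^*$ dense.

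Lemma~\ref{real} now provides a bounded closed convex set $C$ with $C\cap H=\{0\}$. The origin is the only point of $\dom F$, and Proposition~\ref{iter} gives
\[
A_\varepsilon(0)^{(\alpha)}\subseteq\{q\le\varepsilon\}^{(\alpha)}\subseteq\{q\le\varepsilon/\theta\}\subseteq\{q<K\varepsilon\}\subseteq A_{K\varepsilon}(0).
\]
So \eqref{Q} holds. However, $F^*=0$, while $G(s^*)=q(s^*)=1$ by \eqref{nonzero}. So \eqref{Z} fails.
\end{proof}

\begin{theorem}[Even functions]\label{even}
Let $X$, $K$ and $\alpha$ be as in Theorem~\ref{main}. The following statements are equivalent.
\begin{enumerate}
\item $X$ is quasi-reflexive.
\item Every feasible family of even functions on $X$ that satisfies \eqref{Q} also satisfies \eqref{Z}.
\item Condition \eqref{Q} implies \eqref{Z} for every pair $(\iota_C,\iota_H)$, where $C=-C$ is bounded, closed and convex, $H$ is a closed subspace, and $C\cap H=\{0\}$.
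\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{pos}(i) gives (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). If $X$ is not quasi-reflexive, repeat the last part of the preceding proof in Case~B. The set $C$ is then symmetric by Lemma~\ref{real}, so (iii) fails.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] In these counterexamples the gap is finite. For $x^*=s^*$, problem $(P)$ has the attained value $0$ and $(D)$ has the value $-1$.
\item[(b)] The norm closure and the set of weak$^*$ sequential limits of a convex set $A$ lie in $A^{(1)}$, and both equal $\wcl A$ when $X$ is reflexive. So Theorem~\ref{main} also holds with either of them in place of the derived set.
\item[(c)] If $X$ is separable and $A$ is convex, then $A^{(\omega_1)}$ is weak$^*$ sequentially closed, and hence equals $\wcl A$ by Fact~\ref{KS}. In such a space, \eqref{Q} with $\alpha=\omega_1$ is just \eqref{BBY}. The countability of $\alpha$ therefore cannot be dropped.
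\item[(d)] By Proposition~\ref{pos}(ii), no single family can be a counterexample for all $K>1$ at once.
\end{enumerate}
\end{remark}

\begin{example}
For $\alpha=1$ the construction is short to describe. Let $X=c_0$ with its unit vectors $u_n$, let $H=\{x\mid x_1=0\}$, and let $1/K<\theta<1$. Here $d(S)=|S|$ and
\[
a_{S\cat k}=(1-2^{-\max S})\,a_S+2^{-\max S}(u_2+\cdots+u_k).
\]
Enumerate the nonempty finite subsets of $\NN$ as $(S_n)$, and let $C$ be the closed convex hull of $0$ and the points $\theta^{|S_n|-1}a_{S_n}+u_1/n$. Then $C\cap H=\{0\}$. Every weak$^*$ convergent sequence in $\partial_\varepsilon\iota_C(0)+H^\perp$ has its limit in $\partial_{K\varepsilon}\iota_C(0)+H^\perp$. Yet minimizing $-x_2$ over $C$ subject to the single equation $x_1=0$ leaves a duality gap of $1$.
\end{example}

\section{Further consequences of our main results}\label{further}

Our first consequence does not mention duality. It shows that the Krein--\v{S}mulian theorem does not survive an arbitrarily small dilation.

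\begin{corollary}\label{eigen}
Let $K>1$ and let $\alpha\ge1$ be a countable ordinal. A Banach space $X$ is nonreflexive if and only if there is a convex norm neighbourhood $U\ne X^*$ of the origin in $X^*$ such that
\[
U^{(\alpha)}=KU.
\]
Such a set can be chosen symmetric if and only if $X$ is not quasi-reflexive. Every such set is weak$^*$ dense.
\end{corollary}

\begin{proof}
If $U$ is such a set, then $\wcl U$ contains $K^iU$ for every $i$, so $\wcl U=X^*$. Since $U^{(1)}\subseteq KU\ne X^*$, Fact~\ref{one} shows that $X$ is not reflexive, and that it is not quasi-reflexive if $U=-U$.

Conversely, work in Case~A or Case~B, and let $q:=q_\varphi$ with $\varphi(i):=K^{-i}$. Consider the convex sets $V$, symmetric in Case~B, with $\{q<1\}\subseteq V\subseteq\{q\le1\}$. They form a complete lattice under inclusion. By Proposition~\ref{iter}, the monotone map $V\mapsto K^{-1}V^{(\alpha)}$ sends this lattice into itself. By the Knaster--Tarski theorem it has a fixed point $U$. This set contains the open unit ball by \eqref{near}, and omits $2s^*$ by \eqref{nonzero}.
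\end{proof}

In the proof that \eqref{BBY} implies \eqref{Z}, only small $\varepsilon$ play a role. One might therefore hope to save \eqref{Q} by letting the constant tend to $1$ quickly as $\varepsilon\downarrow0$. The next theorem rules this out.

\begin{theorem}[Variable constants]\label{tol}
Let $X$ be a nonreflexive Banach space, let $\alpha\ge1$ be a countable ordinal, and let $\kappa:(0,\infty)\to[1,\infty)$ be nondecreasing. The following statements are equivalent.
\begin{enumerate}
\item $\kappa(\varepsilon_0)=1$ for some $\varepsilon_0>0$.
\item Equality \eqref{Z} holds for every feasible family on $X$ such that
\begin{equation}\label{Qk}
A_\varepsilon(x)^{(\alpha)}\subseteq A_{\kappa(\varepsilon)\varepsilon}(x)\qquad(x\in\dom F,\ \varepsilon>0).
\end{equation}
\end{enumerate}
If $X$ is not quasi-reflexive, the equivalence remains true when \emph{(ii)} is restricted to even functions.
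\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): We have $\kappa=1$ on $(0,\varepsilon_0]$, so Proposition~\ref{pos}(ii) applies.

(ii)$\Rightarrow$(i): Suppose that $\kappa>1$ everywhere. Work in Case~A, or in Case~B for the assertion about even functions. For $j\in\NN$ put $c_j:=2^{-j}$. Choose a nondecreasing sequence $\theta_j\in[5/6,1)$ with
\begin{equation}\label{theta}
(3\theta_j-2)\,\kappa(c_j^2/4)>1.
\end{equation}
Let $q_j:=q_{\varphi_j}$, where $\varphi_j(i):=\theta_j^{\,i}$. Then $0\le q_j\le q_{j+1}\le\|\cdot\|$.

Let $(b_n,r_n)$ enumerate the family $\big(c_j\theta_j^{\,d(S^-)}a_S,\ c_j^2\big)$ indexed by $j\in\NN$ and $S\ne\varnothing$. For fixed $x^*$, the terms defining $\Phi(x^*)$ tend to $0$ as $j\to\infty$, uniformly in $S$. Lemma~\ref{limsup}(i) therefore gives
\[
\Phi=\sup_{j}\,(c_jq_j-c_j^2).
\]
The sequence $\psi(i):=\sup_jc_j\theta_j^{\,i}$ is nonincreasing and null, and $\Phi\le q_\psi$. So $\{\Phi<1\}$ is weak$^*$ dense by Proposition~\ref{iter}. Let $(f,\iota_H)$ be the pair given by Lemma~\ref{real}. It violates \eqref{Z}, since $F^*=0$ and $G(s^*)\ge c_1-c_1^2>0$.

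To verify \eqref{Qk}, let $x^*\in A_\varepsilon(0)^{(\alpha)}$. For each $j$ we have $A_\varepsilon(0)\subseteq\{q_j\le c_j+\varepsilon/c_j\}$, so Proposition~\ref{iter} gives
\begin{equation}\label{each}
\theta_jc_jq_j(x^*)-c_j^2\le\varepsilon\qquad(j\in\NN).
\end{equation}
Put $\tau:=\Phi(x^*)$. By Lemma~\ref{real}, it suffices to show that $\tau<\kappa(\varepsilon)\varepsilon$. We may assume that $\tau>0$. The supremum defining $\tau$ is then attained at some $j$, so that $c_jq_j(x^*)=\tau+c_j^2$. Comparing with the index $j+1$, we find
\[
\tau\ge\tfrac12c_jq_j(x^*)-\tfrac14c_j^2=\tfrac12\tau+\tfrac14c_j^2,
\]
that is, $c_j^2\le2\tau$. Now \eqref{each} yields
\[
\varepsilon\ge\theta_j\tau-(1-\theta_j)c_j^2\ge(3\theta_j-2)\tau\ge\tau/2\ge c_j^2/4.
\]
By the monotonicity of $\kappa$ and \eqref{theta},
\[
\kappa(\varepsilon)\varepsilon\ge\kappa(c_j^2/4)(3\theta_j-2)\tau>\tau.\qedhere
\]
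\end{proof}

\section{Conclusion}\label{concl}

The constant $K$ is what turns Bertsekas' sufficient condition into the characterization \eqref{BBY}. We have shown that in every nonreflexive Banach space it has a cost: the weak$^*$ closure can no longer be replaced by a fixed countable iteration of bounded limits, however close $K$ is to $1$. For even functions the same happens exactly in the spaces that are not quasi-reflexive. Two questions are left open here.
\begin{enumerate}
\item In which nonseparable spaces does \eqref{Q} with $\alpha=\omega_1$ imply \eqref{Z}?
\item Which functions $\kappa$, not assumed monotone, make \eqref{Qk} sufficient for \eqref{Z} in every Banach space?
\end{enumerate}

\end{document}
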